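# AN ELEMENTARY PROOF OF THE SOLVABILITY OF VECTOR KY FAN INEQUALITIES WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short, self-contained proof of the theorem of Yu and Peng that a vector Ky Fan inequality on a nonempty compact convex set has a nonempty compact solution set, under their diagonal, cone semicontinuity, and cone quasiconvexity conditions. No fixed point theorem, KKM theorem, triangulation, or integration is used. The proof rests on Weierstrass approximation and on the fact that a real matrix of odd order has a real eigenvalue. Noncompact sets are then treated under coercive conditions, and an application to vector variational inequalities on compact convex sets is given.

**Keywords** Common eigenvector, compactness, elementary proof, solvability, vector Ky Fan inequalities.

## 1 Introduction and Preliminaries

The minimax inequality of Fan [1] is one of the basic existence principles of nonlinear analysis. Blum and Oettli [2] developed it into a theory of equilibrium problems. Versions for functions with values in an ordered vector space were studied by Bianchi, Hadjisavvas, and Schaible [3], Yang and Yu [4], and many others. In [5, Theorem 2.1], Yu and Peng proved a version for two functions on a compact convex set, and from it they derived results for noncompact sets. The purpose of this paper is to prove their theorem, with unchanged hypotheses, by a short argument from first principles.

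The proof in [5] characterizes cone semicontinuity and cone quasiconvexity by level sets and then quotes Fan's extension [6] of the KKM theorem [7]. Related results have been obtained from a Fan–Browder type fixed point theorem [8], or from scalarization and a maximal element lemma [9]. In each case the difficulty lies in the quoted result. Indeed, the theorem of Yu and Peng contains Brouwer's fixed point theorem (Remark 3.2). To make such a proof complete, one must add a combinatorial argument and a passage to the limit, as in [7, 10, 11], or an argument with Jacobians and multiple integrals, as in [12, 13].

We replace all of this by two short lemmas. The first solves the system $t_i^d=p_i(t)$ over the reals when $d$ is odd and exceeds the degrees of the polynomials $p_i$. The second chooses the $p_i$ so that a single solution of this system, with no limit taken, rules out a counterexample to the theorem.

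The closest earlier work in method is the algebraic approach to the Borsuk–Ulam theorem, due to Knebusch [14] and to Arason and Pfister [15]; see also [16, 17]. As presented in [16, 17], it combines Weierstrass approximation with the theorem of Behrend [18] and Lang [19] that $n$ real forms of odd degree in $n+1$ variables have a nontrivial common real zero. The idea of combining approximation with odd degree comes from there.

Our Lemma 1.3 is a special case of that theorem and is not new; see also [20] for real points of finite algebras. This case, however, needs no resultants or intersection multiplicities. Its proof combines the eigenvalue method for polynomial systems (see [21]) with the kernel and image argument of Derksen [22]. Adding high pure powers to obtain a finite-dimensional quotient is also a known device in polynomial optimization [23]. Our contribution is the observation, in Lemma 1.4, that this easy case is already enough and leads directly to the inequality. We do not know an earlier source for this step.

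Throughout, $E$ and $H$ are real Hausdorff topological vector spaces, and $C\subset H$ is a closed, convex, pointed cone with nonempty interior. The set $\mathrm{int}C$ is invariant under multiplication by positive scalars. Since $\mathrm{int}C+C$ is an open subset of $C$, we also have

$$-\mathrm{int}C-C\subset-\mathrm{int}C. \tag{1}$$

For $X\subset E$ and $\phi:X\times X\to H$, the vector Ky Fan inequality (VKFI) asks for a point of the set

$$S=\{x\in X:\ \phi(x,y)\notin-\mathrm{int}C,\ \forall y\in X\}.$$

We use the same notions of semicontinuity and convexity as [5].

**Definition 1.1** A function $f:X\to H$ is $C$-upper semi-continuous if, for each $x\in X$ and each open neighborhood $V$ of $0$ in $H$, the inclusion $f(x')\in f(x)+V-C$ holds for all $x'$ in some neighborhood of $x$ in $X$.

**Definition 1.2** Let $X$ be convex. A function $f:X\to H$ is $C$-quasiconvex if $\{x\in X:f(x)\in z-C\}$ is convex for every $z\in H$. It is $C$-convex if

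$$f(\lambda x_1+(1-\lambda)x_2)\in\lambda f(x_1)+(1-\lambda)f(x_2)-C,\quad \forall x_1,x_2\in X,\ \forall\lambda\in(0,1).$$

**Lemma 1.3** *Let $d$ be an odd positive integer, and let $p_1,\dots,p_n$ be real polynomials in $t=(t_1,\dots,t_n)$ of total degree less than $d$. Then there exists $a\in\mathbb R^n$ with $a_i^d=p_i(a)$ for all $i$.*

*Proof* Put $P=\mathbb R[t_1,\dots,t_n]$ and $q_i=t_i^d-p_i$. Every exponent vector is uniquely of the form $\alpha+d\beta$ with $\alpha\in\{0,\dots,d-1\}^n$ and $\beta\in\{0,1,2,\dots\}^n$. In multi-index notation,

$$t^\alpha q^\beta=t^{\alpha+d\beta}+\text{terms of lower total degree}.$$

By triangularity, the products $t^\alpha q^\beta$ form a basis of $P$. Let $I$ be the span of those with $\beta\ne0$. Each of these is a multiple of some $q_i$, and $q_i$ times any basis element is one of these. Hence $I$ is the ideal $q_1P+\cdots+q_nP$, and $P/I$ has the odd dimension $d^n$.

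Among the odd-dimensional subspaces of $P/I$ that are invariant under multiplication by $t_1,\dots,t_n$, choose one, $W$, of least dimension. Multiplication by $t_i$ on $W$ has a real eigenvalue $a_i$, because its characteristic polynomial has odd degree. The kernel and the image of $t_i-a_i:W\to W$ are invariant, because the multiplications commute. Their dimensions add up to $\dim W$, so one of them has odd dimension and therefore equals $W$. It is not the image, since the kernel is nonzero.

Thus each $t_i$ acts on $W$ as the scalar $a_i$, and so each $q_i$ acts as the scalar $q_i(a)$. But $q_i\in I$ acts as zero, and $W\neq\{0\}$. Hence $q_i(a)=0$. ∎

The next lemma uses the Weierstrass theorem: a continuous real function on a closed cube in $\mathbb R^n$ is a uniform limit of polynomials.

**Lemma 1.4** *Let $A_1,\dots,A_n$ be nonempty closed subsets of $Q=[-2,2]^n$ with $\bigcap_{i=1}^n A_i=\emptyset$. Then there exists $a\in Q$ such that $\max_i a_i>1$, and $a\notin A_i$ whenever $a_i>0$.*

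*Proof* The continuous function $\max_i\mathrm{dist}(t,A_i)$ is positive on the compact set $Q$. Choose $\lambda>0$ with $\lambda\max_i\mathrm{dist}(t,A_i)\ge3$ on $Q$. Let $p_i$ be a polynomial that differs from $\lambda\,\mathrm{dist}(t,A_i)-1$ by less than $1$ on $Q$. Then

$$p_i<0\ \text{ on }A_i,\qquad \max_i p_i>1\ \text{ on }Q. \tag{2}$$

Write $|t|=\max_i|t_i|$. Let $k$ be the largest degree of the $p_i$, and choose $M$ so that $|p_i(t)|\le M|t|^k$ for all $i$ and all $|t|\ge1$. Take an odd $d>k$ with $2^{d-k}\ge M$, and let $a$ be given by Lemma 1.3. If $|a|>2$, then

$$|a|^d=\max_i|p_i(a)|\le M|a|^k<|a|^d,$$

which is absurd. So $a\in Q$. Since $a_i^d=p_i(a)$ and $d$ is odd, (2) gives $\max_i a_i>1$, and it gives $a_i<0$ whenever $a\in A_i$. ∎

**Remark 1.5** Even the Weierstrass theorem can be avoided. Use Euclidean distances, and put $\delta=\min_{t\in Q}\max_i\mathrm{dist}(t,A_i)>0$. Take a finite set $Z\subset Q$ such that every point of $Q$ is within $\delta/2$ of $Z$. The sets $Z_i=\{z\in Z:\mathrm{dist}(z,A_i)\ge\delta\}$ cover $Z$. Define

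$$h_z(t)=1+\frac{\delta^2/2-\|t-z\|^2}{16n},\qquad p_i=2\sum_{z\in Z_i}h_z^m-1.$$

All the $h_z$ are positive on $Q$, and at each point of $Q$ one of them exceeds $1$. For $z\in Z_i$ we have $h_z\le1-\delta^2/(32n)$ on $A_i$. Hence (2) holds for large $m$.

## 2 Solvability of VKFIs and Compactness of the Solution Sets

The following is the main theorem, [5, Theorem 2.1].

**Theorem 2.1** *Let $X\subset E$ be nonempty, convex, and compact. Assume that $\psi,\phi:X\times X\to H$ have these properties:*

(i) *$\psi(y,y)\notin-\mathrm{int}C$ for all $y\in X$;*

(ii) *$\psi(x,\cdot)$ is $C$-quasiconvex for all $x\in X$;*

(iii) *$\phi(\cdot,y)$ is $C$-upper semi-continuous for all $y\in X$; and*

(iv) *$\psi(x,y)\in\phi(x,y)-C$ for all $x,y\in X$.*

*Then*

1) *the solution set $S$ is nonempty; and*

2) *$S$ is compact.*

*Proof* 1) Put $F(y)=\{x\in X:\phi(x,y)\notin-\mathrm{int}C\}$, so that $S=\bigcap_{y\in X}F(y)$.

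*Step 1. Each $F(y)$ is closed in $X$.* If $x\in X\setminus F(y)$, then $V=-\phi(x,y)-\mathrm{int}C$ is an open neighborhood of $0$. By (iii) and (1), all $x'\in X$ near $x$ satisfy $\phi(x',y)\in-\mathrm{int}C-C\subset-\mathrm{int}C$.

*Step 2. A convex combination $x$ of $y_1,\dots,y_m\in X$ lies in some $F(y_i)$.* Otherwise (iv) and (1) give $\psi(x,y_i)\in-\mathrm{int}C$ for all $i$. Fix $e\in\mathrm{int}C$. For small $\varepsilon>0$, the set

$$\{y\in X:\psi(x,y)\in-\varepsilon e-C\}$$

contains every $y_i$. It is convex by (ii), so it contains $x$. Then $\psi(x,x)\in-\mathrm{int}C$ by (1), contrary to (i).

*Step 3. $S$ is nonempty.* Otherwise, by Step 1 and compactness, there are $y_1,\dots,y_n\in X$ with $\bigcap_{i=1}^nF(y_i)=\emptyset$. On the closed set $K=\{t\in[-2,2]^n:\max_it_i\ge1\}$, define a continuous map $g:K\to X$ by

$$g(t)=\frac{\sum_{i=1}^n t_i^+y_i}{\sum_{i=1}^n t_i^+},\qquad t_i^+=\max\{t_i,0\}.$$

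The sets $A_i=g^{-1}(F(y_i))$ are closed and have empty intersection. Also, $A_i$ contains the $i$th unit vector, because $y_i\in F(y_i)$ by Step 2. Lemma 1.4 therefore gives $a\in K$ such that $g(a)\notin F(y_i)$ whenever $a_i>0$. But $g(a)$ is a convex combination of the $y_i$ with $a_i>0$. This contradicts Step 2.

2) By Step 1, $S$ is a closed subset of the compact set $X$. ∎

**Remark 2.2** The choice $\psi=\phi$ gives [5, Theorem 2.2]. Steps 1 and 2 are the usual verifications, which also occur in [5]; here they are made directly from the definitions. Step 3, with Lemmas 1.3 and 1.4, replaces the chain from Sperner's lemma through the KKM theorem to Fan's lemma.

We now pass to noncompact sets. The case $\psi=\phi$ of the next theorem is [5, Theorem 2.4].

**Theorem 2.3** *Let $X=\bigcup_{n=1}^\infty X_n$, where $X_1\subset X_2\subset\cdots$ are nonempty, convex, and compact subsets of $E$. Assume that $\psi,\phi:X\times X\to H$ satisfy* (i)–(iv) *of Theorem* 2.1 *and*

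(v) *whenever a sequence with $x_n\in X_n$ is contained in no single $X_N$, there are an index $m$ and a point $y\in X_m$ with $\phi(x_m,y)\in-\mathrm{int}C$.*

*Then $S$ is nonempty and compact.*

*Proof* By Theorem 2.1, each set

$$S_n=\{x\in X_n:\phi(x,y)\notin-\mathrm{int}C,\ \forall y\in X_n\}$$

is nonempty. We claim that some $X_N$ contains all the $S_n$. If not, start with $n_0=1$ and choose successively, for $k\ge1$, an index $n_k$ and a point $x_{n_k}\in S_{n_k}\setminus X_{n_{k-1}}$. Necessarily $n_k>n_{k-1}$. For the remaining indices $n$, take any $x_n\in S_n$. The resulting sequence lies in no single $X_N$, and $x_n\in S_n$ for all $n$. This contradicts (v) and proves the claim.

Since $S\cap X_n\subset S_n$ for all $n$, we also have $S\subset X_N$. Step 1 above did not use compactness, so the sets

$$D_n=X_N\cap\bigcap_{y\in X_n}F(y)$$

are closed in the compact set $X_N$. They decrease with $n$, and $D_n\supset S_n\ne\emptyset$. Their intersection, which is $S$, is therefore nonempty and compact. ∎

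The next two theorems are [5, Theorems 2.6 and 2.7]. The exhaustion by balls and the perturbation used in their proofs are taken from [5].

**Theorem 2.4** *Let $X$ be a nonempty, closed, and convex subset of a reflexive Banach space $B$, and fix $\widehat x\in B$. Assume that $\phi:X\times X\to H$ has these properties:*

(i) *$\phi(y,y)\notin-\mathrm{int}C$ for all $y\in X$;*

(ii) *$\phi(\cdot,y)$ is $C$-upper semi-continuous in the weak topology for all $y\in X$;*

(iii) *$\phi(x,\cdot)$ is $C$-quasiconvex for all $x\in X$; and*

(iv) *whenever $x_n\in X$ and $\|x_n\|\to\infty$, there are an index $m$ and a point $y\in X$ with $\|y-\widehat x\|\le\|x_m-\widehat x\|$ and $\phi(x_m,y)\in-\mathrm{int}C$.*

*Then $S$ is nonempty and weakly compact.*

*Proof* The sets $X_n=\{x\in X:\|x-\widehat x\|\le \mathrm{dist}(\widehat x,X)+n\}$ are nonempty, convex, and weakly compact, and they increase to $X$. A sequence with $x_n\in X_n$ that lies in no single $X_N$ has a subsequence whose norms tend to infinity. Applying (iv) to this subsequence gives a term $x_m$ and a point $y$ with $\phi(x_m,y)\in-\mathrm{int}C$. The norm inequality puts $y$ in $X_m$. Thus Theorem 2.3 applies in the weak topology, with $\psi=\phi$. ∎

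**Theorem 2.5** *In the setting of Theorem* 2.4, *assume* (i), (ii), *and*

(iii′) *$\phi(x,\cdot)$ is $C$-convex for all $x\in X$; and*

(iv′) *whenever $x_n\in X$ and $\|x_n\|\to\infty$, there are an index $m$ and a point $y\in X$ with $\|y-\widehat x\|<\|x_m-\widehat x\|$ and $\phi(x_m,y)\in-C$.*

*Then $S$ is nonempty.*

*Proof* Since $C$ is a convex cone, (iii′) implies (iii). Suppose that $S=\emptyset$. Given a sequence in $X$ with $\|x_n\|\to\infty$, take $m$ and $y$ from (iv′). As $x_m\notin S$, there is $u\in X$ with $\phi(x_m,u)\in-\mathrm{int}C$. For small $\lambda\in(0,1)$, the point $z=\lambda u+(1-\lambda)y\in X$ satisfies $\|z-\widehat x\|\le\|x_m-\widehat x\|$ and

$$\phi(x_m,z)\in\lambda\phi(x_m,u)+(1-\lambda)\phi(x_m,y)-C\subset-\mathrm{int}C.$$

So (iv) holds, and Theorem 2.4 gives $S\neq\emptyset$, a contradiction. ∎

**Remark 2.6** We have omitted [5, Theorem 2.5], because it does not hold as printed. There the $X_n$ are bounded, closed, convex subsets of a reflexive Banach space, their union need not be closed, and condition (v) of our Theorem 2.3 is imposed only on sequences with $\|x_n\|\to\infty$. Take

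$$X=(0,1],\quad X_n=[1/n,1],\quad H=\mathbb R,\quad C=[0,\infty),\quad \phi(x,y)=y-x.$$

The coercive condition is vacuous and the other hypotheses hold, but a solution would be a least element of $(0,1]$. If (v) is imposed in full, the statement follows from Theorem 2.3 in the weak topology.

## 3 Applications to Vector Variational Inequalities

Let $L(E,H)$ be the space of continuous linear maps from $E$ to $H$, and write $\langle l,x\rangle=l(x)$. We give this space the topology of uniform convergence on compact sets. For normed spaces, a map into $L(E,H)$ that is continuous in the operator norm is continuous in this sense. With this choice of topology, the next result is [5, Theorem 3.1].

**Theorem 3.1** *Let $H\ne\{0\}$, let $X\subset E$ be nonempty, convex, and compact, and let $T:X\to L(E,H)$ be continuous. Then the set*

$$\{x\in X:\langle T(x),y-x\rangle\notin-\mathrm{int}C,\ \forall y\in X\}$$

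*is nonempty and compact.*

*Proof* Put $\psi(x,y)=\phi(x,y)=\langle T(x),y-x\rangle$. Since $C$ is pointed and $H\neq\{0\}$, we have $\phi(y,y)=0\notin-\mathrm{int}C$. The function $\phi(x,\cdot)$ is affine, hence $C$-quasiconvex. Moreover,

$$\phi(x',y)-\phi(x,y)=\langle T(x')-T(x),y-x'\rangle+\langle T(x),x-x'\rangle.$$

Both terms tend to $0$ as $x'\to x$, the first because $y-x'$ stays in the compact set $y-X$. So $\phi(\cdot,y)$ is continuous, and Theorem 2.1 applies. ∎

**Remark 3.2** Let $f$ be a continuous self-map of a nonempty compact convex set $X\subset\mathbb R^n$. Take $H=\mathbb R$, $C=[0,\infty)$, and $T(x)=x-f(x)$, acting by the inner product. Testing a solution $x^*$ with $y=f(x^*)$ gives $-\|x^*-f(x^*)\|^2\ge0$, so $f(x^*)=x^*$. Thus Theorem 2.1 contains Brouwer's theorem, which is obtained here as a consequence of Lemmas 1.3 and 1.4.
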